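# Spurious Local Minima Created by the Semi-unitary Constraint in Directional Sparse Filtering of Disjoint Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Directional sparse filtering estimates an $M\times N$ complex-valued mixing matrix by minimizing a power mean of directional distances, with exponent $r<0$, over semi-unitary matrices. The whitened mixing matrix satisfies this constraint exactly. We ask whether imposing it is therefore harmless, and show that it is not, even for equiprobable, perfectly disjoint sources. For finite $r\le 2-M$, the cost has no spurious local minimum when the constraint is dropped. With the constraint, a Gaussian mixing matrix with $(1+\epsilon)M\le N\le(1-\epsilon)M^2$ yields at least $\exp(M^{1/2-o(1)})$ of them, with probability tending to one as $M\to\infty$. Each lies in a compact set enclosed by a cost barrier. For the same exponents, no such compact trap exists when $N\ge M^2$. For every $3\le M<N$ and finite $r<-1$, we also construct a mixing matrix for which continuous descent fails from an open set of initial estimates. This construction gives a compact trap whenever $N\le M^2-2$.

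**Index Terms**—Blind source separation, directional clustering, Stiefel manifold, scalable frames, spurious local minima.

## I. INTRODUCTION

When sparse sources are mixed, most observations lie close to a column of the mixing matrix. Clustering their directions can therefore identify the matrix even when the number of sources $N$ exceeds the number of sensors $M$. K-hyperlines (KHL) [1] penalizes the distance from each sample to its nearest estimated column. Directional sparse filtering (DSF), due to Nguyen, Reju and Khong [2], makes two changes. It replaces the minimum by a power mean, and it requires the estimate to be semi-unitary, as the true matrix is after whitening. The stability analysis in [2] is local and concerns the determined case.

The first change is familiar from Euclidean clustering. In a spurious local minimum of $k$-means on well-separated clusters, one center serves several clusters while others are redundant or almost unused [3]. Power means are used to reduce the number of such minima [4], since an unused center still feels the attraction of the data.

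Less is known about the second change. The landscape results of Qu *et al.* [5] for overcomplete incoherent tight frames optimize one column at a time, so the columns are not coupled. Yaghoobi *et al.* [6] observed that a tight-frame constraint fails to exclude degenerate solutions in analysis operator learning. The theory of scalable frames [7], [8] describes which directions a semi-unitary matrix can have. To our knowledge, none of this work asks whether the constraint itself creates local minima.

We answer this question for equiprobable disjoint sources. The main contributions are: a) We give a sufficient condition under which the constraint holds an unused column in place while two sources share another column. b) For the Gaussian ensemble simulated in [2], with $(1+\epsilon)M\le N\le(1-\epsilon)M^2$ and finite $r\le2-M$, we show that this happens in superpolynomially many ways with probability tending to one. The unconstrained cost has no spurious local minimum in this regime, and the limit $M^2$ for compact traps is sharp to leading order. c) We construct cost barriers for every size $3\le M<N$ and every finite $r<-1$.

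Section II defines the problem and treats the unconstrained cost. Section III describes the trapping mechanism, and Section IV presents the main results. Section V concludes the paper. The longer proofs are in the appendices.

## II. PRELIMINARIES

### A. Notations

For a non-zero vector $a$, let $\bar a=a/\|a\|$ and $P(a)=\bar a\bar a^H$. Complex conjugation is $(\cdot)^*$, and $e_n$ is the $n$th standard unit vector. The directional distance is
$$d(a,b)=1-|\bar a^H\bar b|^2 .$$
The matrix $P(a)-P(b)$ has operator norm $\sqrt{d(a,b)}$ and Frobenius norm $\sqrt{2d(a,b)}$. Hence $\sqrt d$ is a metric on directions, and
$$|d(a,b)-d(a,c)|\le\sqrt{d(b,c)}. \tag{1}$$

### B. The mixing model and the cost

The whitened observation is $x=As$. Here $A=[a_1,\dots,a_N]\in\mathbb C^{M\times N}$ with $2\le M<N$ satisfies $AA^H=I$, and its columns are non-zero and pairwise non-collinear. Except in Section IV-D, the sources are *disjoint and equiprobable*: exactly one entry of $s$ is non-zero, and its index is uniformly distributed.

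Put $q=-r>0$. Up to a positive constant, the DSF cost [2, Eq. (16)] is
$$J(\hat A)=\sum_{l=1}^N J_l,\qquad J_l=\Big(\sum_{n=1}^N d(a_l,\hat a_n)^{-q}\Big)^{-1/q}, \tag{2}$$
with $J_l=0$ if one of the distances vanishes. For $q=\infty$ we set $J_l=\min_n d(a_l,\hat a_n)$, which gives the KHL cost. DSF minimizes $J$ over
$$\mathcal F=\{\hat A\in\mathbb C^{M\times N}:\ \hat A\hat A^H=I,\ \hat a_n\ne0\text{ for all }n\}.$$
The cost vanishes exactly when $\hat A$ equals $A$ up to scaling and permutation of columns. Since $A\in\mathcal F$, a local minimizer is *spurious* if its cost is positive.

### C. Valleys and traps

Adapting a term from [9], we call a relatively closed set $K\subset\mathcal F$ a *valley* if
$$0<\inf_K J<\inf_{\partial K}J, \tag{3}$$
where the boundary is taken in $\mathcal F$. A compact valley is a *trap*.

The points of $K$ with cost below $\inf_{\partial K}J$ form a non-empty open set. No continuous feasible path of non-increasing cost that starts there can leave $K$. A trap also contains a spurious local minimizer. Such a minimizer remains one under the re-parameterization $\hat A=(BB^H)^{-1/2}B$ of [2], because that map is continuous.

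### D. The unconstrained cost

To attribute a local minimum to the constraint, we need a baseline. The following lemma uses subharmonicity in the manner of Earnshaw's theorem, an idea applied to learning problems in [10]. A related link between exponent and dimension governs the collapse of fuzzy c-means [11].

**Lemma 1.** *If $0<q<\infty$ and $q\ge M-2$, then $J$ has no spurious local minimizer among all matrices with non-zero columns.*

*Proof:* On the projective space of directions, $d=d(a,\cdot)$ satisfies $|\nabla d|^2=4d(1-d)$, and its Laplacian is $4(M-1-Md)$. For $d>0$, the Laplacian of $d^{-q}$ is therefore
$$4q\,d^{-q-1}\big[(q+2-M)(1-d)+d\big]>0. \tag{4}$$

Consider a local minimizer with positive cost, and let $U=\{l:J_l>0\}$. For each $l\notin U$, freeze one column collinear with $a_l$. This leaves $|U|$ free columns. As a function of these, the cost is locally the smooth function $\sum_{l\in U}S_l^{-1/q}$, where $S_l=\sum_n d(a_l,\hat a_n)^{-q}$.

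Evaluate $w_l=S_l^{-1-1/q}/q$ at the minimizer and put $V=\sum_{l\in U}w_l\,d(a_l,\cdot)^{-q}$. By (4), through each free column there is a geodesic along which $V$ has second derivative $v_n>0$. Move that column along its geodesic at speed $\tau_n$.

The derivatives $\dot S_l$ are $|U|$ linear forms in the $|U|$ speeds. Stationarity gives $\sum_l w_l\dot S_l=0$ identically, so the forms have a common zero $\tau\ne0$. For these speeds,
$$\ddot J=-\sum_l w_l\ddot S_l=-\sum_n\tau_n^2v_n<0,$$
which is a contradiction. ∎

The exponents selected for the synthetic experiments in [2], namely $r=-0.25$ for $M=2$ and $r=-16$ for $M=16$, both lie in this range.

## III. TRAPS FORMED BY MERGING COLUMNS

### A. Merging pairs of columns

Let $\omega_l=\|a_l\|^2$. For a pair $\{l,m\}$, choose the column phases so that $\rho=\bar a_l^H\bar a_m\ge0$, and define
$$c^0=\sqrt{\frac{\omega_l\omega_m}{\omega_l+\omega_m}}\,(\bar a_l+\bar a_m),\qquad y^0=\frac{\omega_l\bar a_l-\omega_m\bar a_m}{\sqrt{\omega_l+\omega_m}}. \tag{5}$$
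Expansion gives $c^0(c^0)^H+y^0(y^0)^H=a_la_l^H+a_ma_m^H$. Replacing $a_l,a_m$ by $c^0,y^0$ thus preserves the constraint.

The column $c^0$ is at distance $(1-\rho)/2$ from both sources. It is a leading eigenvector of $P(a_l)+P(a_m)$, whose non-zero eigenvalues are $1\pm\rho$. Consequently,
$$d(a_l,c)+d(a_m,c)\ge1-\rho+2\rho\,d(c,c^0)\quad\text{for all }c\neq 0. \tag{6}$$

Apply (5) to $k\ge1$ disjoint pairs and write the result as $\hat A_0=[C_0,Y_0]\in\mathcal F$. The $N-k$ *active* columns $c_n^0$ of $C_0$ are the merged columns and the untouched columns of $A$. The $k$ *idle* columns of $Y_0$ are the vectors $y^0$. Let $n(l)$ index the active column belonging to source $l$. Let $W$ be the range of $Y_0$, and let $\Pi$ be the orthogonal projector onto $W^\perp$.

### B. A sufficient condition for a trap

For any $[C,Y]\in\mathcal F$, define
$$E=\sum_n d(c_n,c_n^0),\qquad \Delta=YY^H-Y_0Y_0^H,\qquad t_n=\|c_n\|^2-\|c_n^0\|^2 .$$
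Subtracting the two semi-unitary identities gives
$$\Delta+\sum_n t_nP(c_n^0)+Z=0,\qquad \|Z\|_F\le\sqrt{2NE}, \tag{7}$$
where $Z=\sum_n\|c_n\|^2[P(c_n)-P(c_n^0)]$ and we used $\|c_n\|\le1$.

A change in $YY^H$ must therefore be balanced by rescaling or by turning the active columns. Rescaling is free, whereas turning is penalized by (6). Condition 2 below prevents rescaling alone from providing the balance.

**Lemma 2.** *Suppose that the following hold for some $\gamma,\eta\in(0,1]$.*

1. *(Size) $\|c_n^0\|^2\ge\gamma$ for all $n$, and $Y_0^HY_0\succeq\gamma I$.*
2. *(Rigidity) $\|\sum_n t_n\Pi P(c_n^0)\Pi\|_F\ge\gamma\|t\|_1$ for all $t\in\mathbb R^{N-k}$.*
3. *(Margin) Every merged pair has $\rho\ge\eta$. Also, $d(a_l,z)\ge d(a_l,c^0_{n(l)})+\eta$ for every source $l$, whenever $z\in W\setminus\{0\}$ or $z=c_n^0$ with $n\ne n(l)$.*

*Then $\hat A_0$ lies in a set $K$ that is a trap for every $q$ with*
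$$\frac6\eta\ln\frac{32N}{\gamma^2\eta}\le q\le\infty. \tag{8}$$
*Throughout $K$, the unique column nearest to $a_l$ is $c_{n(l)}$, and its distance from $a_l$ is within $\eta/4$ of $d(a_l,c_{n(l)}^0)$.*

*Proof:* See Appendix A. ∎

Condition 2 is a quantitative counterpart of the local identifiability condition in factor analysis [12]. It forces $N-k\le(M-k)^2$, which explains the role of $M^2$ below.

## IV. DEPENDENCE ON THE NUMBER OF SOURCES

### A. Gaussian mixing matrices

Let $G\in\mathbb C^{M\times N}$ have i.i.d. standard circular Gaussian entries. For uncorrelated unit-variance sources, whitening turns $G$ into $A=(GG^H)^{-1/2}G$.

**Theorem 1.** *Fix $\epsilon\in(0,1)$, and let $M\to\infty$ with $(1+\epsilon)M\le N\le(1-\epsilon)M^2$. Let the sources be disjoint and equiprobable. With probability tending to one, the following holds for all integers $k$ and exponents $q$ such that*
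$$1\le k\le\frac{\sqrt M}{(\ln M)^3},\qquad 1200\,k\sqrt M(\ln M)^2\le q\le\infty .$$
*The constrained cost has at least $N^k$ traps, which are pairwise disjoint even after permutation and scaling of columns. At every point of each trap, $2k$ columns of $A$ are at least $44^\circ$ from every estimated column.*

*Proof:* See Appendix B. ∎

For the largest admissible $k$, the lower bound on $q$ is $o(M)$. Thus, with probability tending to one, every finite $r\le2-M$ gives at least $\exp(M^{1/2-o(1)})$ inequivalent spurious local minima. By Lemma 1, the same cost has none without the constraint. Poor separation of the sources is not the cause, since all angles between columns of $A$ tend to $90^\circ$.

### B. Fixed size and fixed exponent

Theorem 1 is asymptotic. If the mixing matrix may be chosen, barriers already occur at size $3\times4$.

**Theorem 2.** *Let $3\le M<N$ and $1<q<\infty$. There is a semi-unitary $A$ with pairwise non-collinear columns such that, for disjoint equiprobable sources, the constrained cost has a valley. If $N\le M^2-2$, the valley can be taken to be a trap.*

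*Proof:* See Appendix C. ∎

This covers the size $16\times20$ and the exponent $r=-16$ used in [2].

### C. At least $M^2$ sources

The next proof uses the fact that the admissible squared column norms for fixed directions form a polytope [8].

**Theorem 3.** *Let $N\ge M^2$, $0<q<\infty$ and $q\ge M-2$. For disjoint equiprobable sources, the constrained cost has no trap, whatever the mixing matrix.*

*Proof:* Suppose that $\hat A$ minimizes $J$ on a trap $K$. It is then an interior point of $K$.

Assume first that $\sum_n t_nP(\hat a_n)=0$ for some real $t\ne0$. Taking the trace shows that some $t_n$ is negative. Replace $\|\hat a_n\|^2$ by $\|\hat a_n\|^2+\tau t_n$ and increase $\tau$ from zero. This preserves feasibility and cost until a column vanishes. Column norms are bounded below on the compact set $K$, so the path crosses $\partial K$ at cost $\min_KJ$. This contradicts (3).

Otherwise $N=M^2$, and the matrices $P(\hat a_n)$ form a basis of the Hermitian matrices. The coordinates of $I$ in this basis are positive and depend continuously on the directions. Every nearby set of directions is therefore realized by a nearby feasible matrix. Hence $\hat A$ is a spurious local minimizer of the unconstrained cost, contrary to Lemma 1. ∎

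Theorem 3 shows that the upper limit on $N$ is sharp to leading order in Theorem 1. For $q\ge M-2$, it is sharp to within one source for the traps of Theorem 2. It does not imply that descent succeeds for $N\ge M^2$, since Theorem 2 provides non-compact valleys there.

### D. Approximately disjoint sources

The barrier in (3) makes the local minima stable under a change of source model.

**Corollary 1.** *Fix $A$, $q$ and a trap $K$ of (2). Let the sources instead be i.i.d. circular generalized Gaussian with shape parameter $p$, as in [2]. For all sufficiently small $p$, the set $K$ contains a non-global local minimizer of the constrained population cost. For each such $p$, the same holds almost surely for the sample cost of $x=As$ once the number of i.i.d. samples is large enough.*

*Proof:* Up to a common scale, $|s_l|^p$ is gamma distributed with shape $2/p$. By the central limit theorem, $\sqrt p\,\ln(|s_l|/|s_m|)$ tends to a standard normal variable as $p\to0$, for $l\ne m$. One source therefore dominates all others, and the direction of $x$ converges in law to that of a uniformly chosen column.

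The contrast is jointly continuous on the compact space of sample and column directions. Weak convergence of the direction law thus gives uniform convergence of the cost. This applies both to $p\to0$ and to empirical laws. The strict inequalities $J(A)<\min_KJ<\inf_{\partial K}J$ survive a uniformly small perturbation. ∎

## V. CONCLUSIONS

For disjoint equiprobable sources and finite $r\le2-M$, the power mean leaves no spurious local minimum in the unconstrained cost. The semi-unitary constraint creates superpolynomially many for large Gaussian mixing matrices with $(1+\epsilon)M\le N\le(1-\epsilon)M^2$, although the true matrix is feasible.

The barriers we prove are small, and we have not estimated how often a given initialization enters a trap. Nor do the results address any statistical benefit of the constraint. Traps for $N=M^2-1$ and valleys for $M=2$ are not settled here.

## APPENDIX A
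## PROOF OF LEMMA 2

Set $\delta=\gamma^2\eta/8$ and $\zeta=\gamma\delta/8$, and define
$$K=\{[C,Y]\in\mathcal F:\ \|\Delta\|_F\le\delta,\ 2NE\le\zeta^2\}.$$

*1) Compactness and boundary.* Take a point of $K$ and write $R=YY^H$ in blocks with respect to $W\oplus W^\perp$. Condition 1 gives $\dim W=k$ and $R_{11}\succeq(\gamma/2)I$. Since $R$ has rank at most $k$, we have $R_{22}=R_{21}R_{11}^{-1}R_{12}$. As $2\|R_{21}\|_F^2\le\delta^2$,
$$\|\Pi\Delta\Pi\|_F=\|R_{22}\|_F\le\delta^2/\gamma. \tag{9}$$
Multiply (7) by $\Pi$ on both sides and use Condition 2 to obtain
$$\|t\|_1\le\delta^2/\gamma^2+\zeta/\gamma\le\delta/4 .$$
Then (7) gives $\|\Delta\|_F\le\delta/4+\zeta<\delta$. The first inequality defining $K$ is therefore never tight, and $2NE=\zeta^2$ on $\partial K$.

The bound on $t$ also gives $\|c_n\|^2\ge\gamma/2$. The $k\times k$ matrix $Y^H(I-\Pi)Y$ has the same eigenvalues as $R_{11}$, so $Y^HY\succeq(\gamma/2)I$. All column norms are bounded below on $K$, and hence $K$ is compact.

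*2) Nearest columns.* By (9), each column $y$ of $Y$ satisfies
$$\|\Pi\bar y\|^2\le2\delta^2/\gamma^2\le\eta^2/16 .$$
It is thus within $\eta/4$ of $W$ in the metric $\sqrt d$. Each active column is within $\sqrt E\le\eta/4$ of its original direction.

Write $d_l=d(a_l,c_{n(l)})$. By (1), $d_l$ is within $\eta/4$ of its original value. By (1) and Condition 3, every other column is at distance at least $d_l+\eta/2$ from $a_l$. This proves the last assertion of the lemma. Two non-collinear sources share their nearest column, so $J>0$ on $K$.

*3) The barrier.* All distances are at most one. The ratio of $d_l$ to any other distance from $a_l$ is therefore at most $1-\eta/2$. Since (8) implies $q\ge1$,
$$d_l\ge J_l\ge d_l\big(1+Ne^{-q\eta/2}\big)^{-1/q}\ge d_l-Ne^{-q\eta/2}.$$
Let $J_*$ be the sum of $1-\rho$ over the merged pairs. Then $J(\hat A_0)\le J_*$, while (6) gives
$$J\ge J_*+\eta E-N^2e^{-q\eta/2}\quad\text{on }K .$$
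On $\partial K$ we have $\eta E=\gamma^6\eta^3/(2^{13}N)$. By (8), $N^2e^{-q\eta/2}\le\gamma^6\eta^3/(2^{15}N)$. Hence (3) holds. ∎

## APPENDIX B
## PROOF OF THEOREM 1

Put $\mu=\sqrt{\ln M/M}$ and $\rho_0=1/(\sqrt M\ln M)$. For all admissible $k$,
$$k\mu=o(1),\qquad k\mu^2=o(\rho_0),\qquad (M-2k)^2\ge N\ \text{ for large }M. \tag{10}$$
Implied constants depend only on $\epsilon$.

*1) Norms and angles.* The matrix $\Gamma=A^HA$ is a uniformly distributed rank-$M$ projector. For a fixed unit vector $v$, the variable $v^H\Gamma v$ is distributed as $\sum_{i\le M}\xi_i/\sum_{i\le N}\xi_i$, where the $\xi_i$ are i.i.d. unit exponentials. By Bernstein's inequality it equals $(M/N)(1+O(\mu))$, except with probability $O(M^{-5})$.

Apply this to the $O(M^4)$ vectors $e_l$, $(e_l+e_m)/\sqrt2$ and $(e_l+\mathrm ie_m)/\sqrt2$. With probability tending to one, for all $l\ne m$,
$$\omega_l=\frac MN(1+O(\mu)),\qquad \rho_{lm}:=|\bar a_l^H\bar a_m|=O(\mu). \tag{11}$$

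*2) Many pairs can be merged.* Call $\{l,m\}$ *good* if $\rho_{lm}\ge\rho_0$ and both $\omega_l/\omega_m$ and $\omega_m/\omega_l$ are at most $1+\rho_0$.

By (11), the numbers $\ln\omega_l$ fall into $O((\ln M)^{3/2})$ intervals of length $\ln(1+\rho_0)$. By the Cauchy–Schwarz inequality, at least a constant times $N^2/(\ln M)^{3/2}$ pairs share an interval and so meet the ratio requirement.

The off-diagonal part of column $l$ of $\Gamma$ has squared norm $\omega_l(1-\omega_l)$ and a uniformly distributed direction. Therefore
$$\rho_{lm}^2=\frac{1-\omega_l}{\omega_m}\,\beta_{lm},\qquad \beta_{lm}\sim\mathrm{Beta}(1,N-2).$$
Under (11), $1-\omega_l$ is bounded below because $N\ge(1+\epsilon)M$. Thus $\rho_{lm}<\rho_0$ requires $\beta_{lm}=O(M\rho_0^2/N)$. Since $\Pr(\beta_{lm}\le u)\le Nu$, this has probability $O((\ln M)^{-2})$. By Markov's inequality, with probability tending to one, at most $N^2/(\ln M)^{7/4}$ pairs have $\rho_{lm}<\rho_0$.

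There are consequently at least $N^2/(\ln M)^2$ good pairs. Each pair meets at most $2N$ pairs, so the number of collections of $k$ disjoint good pairs is at least
$$\frac1{k!}\Big(\frac{N^2}{(\ln M)^2}-2kN\Big)^k\ge N^k .$$
We verify the conditions of Lemma 2 for every such collection.

*3) Size and margin.* By (5) and (11), all columns of $\hat A_0$ have squared norm $(1+o(1))M/N$. The $2k$ normalized vectors $\bar c^0,\bar y^0$ of the pairs have mutual inner products $O(\mu)$. By (10), their Gram matrix has eigenvalues in $[1/2,2]$. Condition 1 follows for any $\gamma\le1/N$.

For a good pair, put $\rho=\rho_{lm}$ and $\kappa=\omega_l/\omega_m$. Since $|\kappa-\rho|\le1$,
$$d(a_l,y^0)=\frac{1-\rho^2}{1-\rho^2+(\kappa-\rho)^2}\ge\frac{1-\rho^2}2\ge d(a_l,c^0)+\frac{\rho_0}3 .$$
The residual $\bar a_l-P(y^0)\bar a_l$ is orthogonal to $y^0$ and has inner product $O(\mu)$ with every other normalized idle column. Its projection onto $W$ therefore has squared norm $O(k\mu^2)=o(\rho_0)$. It follows that
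$$d(a_l,z)\ge d(a_l,y^0)-o(\rho_0)\quad\text{for all }z\in W\setminus\{0\}.$$
An untouched source is at distance $1-O(k\mu^2)$ from $W$. Every source is at distance $1-O(\mu^2)$ from each active column other than its own. Thus Condition 3 holds with $\eta=\rho_0/4$.

*4) Rigidity.* We use a leave-one-out argument of the kind applied to Khatri–Rao products in [13]. Let $g_m$ be the columns of $G$. Fix a set $\mathcal T$ of $2k$ indices and an index $l\notin\mathcal T$.

The Hermitian matrices that annihilate $\{g_m:m\in\mathcal T\}$ form a real space of dimension $(M-2k)^2\ge N$. This space contains a matrix $\Lambda$ of operator norm one with $g_m^H\Lambda g_m=0$ for all $m\ne l$. Choose $\Lambda$ as a measurable function of $(g_m)_{m\ne l}$.

Given $\Lambda$, the variable $g_l^H\Lambda g_l$ is a linear combination of independent unit exponentials, with one coefficient equal to $\pm1$. Its density is at most one. A union bound over $k$, $\mathcal T$ and $l$ shows that, with probability tending to one, all these matrices satisfy
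$$|g_l^H\Lambda g_l|\ge N^{-2k-3}. \tag{12}$$
We may also assume $\|G\|_F^2\le N^3$.

Now let $\mathcal T$ be the set of merged indices. Put $D=\sum_nt_nP(c_n^0)$ and $b=\|\Pi D\Pi\|_F$. For $l\notin\mathcal T$, set
$$\Lambda'=(GG^H)^{1/2}\Lambda(GG^H)^{1/2}.$$
This matrix annihilates every $a_m$ with $m\in\mathcal T$, and hence $W$ and the merged columns. It also satisfies $a_m^H\Lambda'a_m=g_m^H\Lambda g_m$ and $\|\Lambda'\|_F\le N^3$. Therefore
$$\operatorname{tr}(\Lambda'\Pi D\Pi)=\operatorname{tr}(\Lambda'D)=t_{n(l)}\,g_l^H\Lambda g_l/\omega_l .$$
With (12) and $\omega_l\le1$, this gives $|t_{n(l)}|\le N^{2k+6}b$.

For a merged column $c_j^0$, the Gram bound of Step 3 provides a vector $z$ with $z^H\bar c_j^0=1$ and $\|z\|^2\le2$ that is orthogonal to $W$ and to the other merged columns. Evaluating $z^HDz$ gives
$$|t_j|\le2b+2\sum_{l\notin\mathcal T}|t_{n(l)}|\le N^{2k+8}b .$$
Thus Condition 2 holds with $\gamma=N^{-2k-9}$.

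*5) Conclusion.* For large $M$, the left side of (8) is at most
$$24\sqrt M\,(\ln M)(4k+20)\ln N\le1152\,k\sqrt M(\ln M)^2 .$$
Lemma 2 yields a trap for each collection. At any point of this trap, the collection can be recovered as the pairs of sources that share a nearest column. Different traps are therefore disjoint, even up to permutation and scaling. Each merged source is at distance at least $(1-\rho)/2-\eta/4=1/2-o(1)$ from every column, and this eventually exceeds $\sin^2 44^\circ$. ∎

## APPENDIX C
## PROOF OF THEOREM 2

*1) An auxiliary frame.* We need a semi-unitary $F=[f_1,\dots,f_{N-1}]$ with non-zero, pairwise non-collinear columns, real first three rows, and $f_1=\alpha e_1$ for some $\alpha>0$. When $N\le M^2-2$, we also need the matrices $P(f_n)$ to be linearly independent. For $N=M+1$, take $F=I$.

For $M+2\le N\le M^2-2$, consider the $M^2-4$ vectors
$$e_i,\qquad e_i+e_j\ \ (i<j,\ j\ge3),\qquad e_i+\mathrm ie_j\ \ (i<j,\ j\ge4).$$
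Their outer products are linearly independent. Form a matrix from $N-2$ of them, including all the $e_i$, and whiten it by the inverse lower-triangular Cholesky factor. The result $F_0$ is semi-unitary and still has real first three rows.

Before whitening, every outer product had zero $(1,2)$ entry. After whitening, their leading $3\times3$ blocks therefore span a proper subspace of the real symmetric matrices. Choose a real unit vector $v\in\operatorname{span}(e_1,e_2,e_3)$ such that the leading block of $vv^T$ lies outside that subspace. Put
$$F=(I-vv^T/2)^{1/2}[v,F_0],$$
and apply a real orthogonal map of the first three coordinates that sends $v$ to $e_1$.

For $N>M^2-2$, use the same formula and rotation, with any real semi-unitary $F_0$ and any real unit $v$ in that span for which $[v,F_0]$ has non-zero, pairwise non-collinear columns.

*2) The mixing matrix.* Let $h=(e_2+\mathrm ie_3)/\sqrt2$, which is collinear with no $f_n$. For small $\lambda>0$, put $T=(I-\lambda hh^H)^{1/2}$ and
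$$A=\Big[\frac{f_1+\sqrt\lambda\,h}{\sqrt2},\ \frac{f_1-\sqrt\lambda\,h}{\sqrt2},\ Tf_2,\dots,Tf_{N-1}\Big].$$
Since $Tf_1=f_1$, we have $AA^H=T^2+\lambda hh^H=I$. The first two directions are $\bar a_\pm=\sqrt{1-\sigma}\,e_1\pm\sqrt\sigma\,h$, where $\sigma=\lambda/(\alpha^2+\lambda)$. Merging them gives $\hat A_0=[TF,\sqrt\lambda\,h]$.

Fix $\theta_0>0$ so small that $\{y:d(y,h)\le\theta_0\}$ contains no $f_n$ and that $|\Im(y_2y_3^*)|\ge\|y\|^2/4$ on this set. For $[C,y]\in\mathcal F$ put $\theta=d(y,h)$, and define
$$K=\{[C,y]\in\mathcal F:\ E\le\lambda^{q+2},\ \theta\le\theta_0\}.$$
All estimates below are uniform on $K$ as $\lambda\to0$.

*3) The idle column cannot turn toward $e_1$.* Multiply (7) by $T^{-1}$ on both sides and take the imaginary part of the leading $3\times3$ block. This removes every term $t_nP(Tf_n)$. With $z=T^{-1}y$, we obtain
$$\Im(z_2z_3^*)=-\frac{\lambda}{2(1-\lambda)}+O(\sqrt E),\qquad \Im(z_1z_2^*),\ \Im(z_3z_1^*)=O(\sqrt E). \tag{13}$$
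Any three complex numbers satisfy
$$z_1\Im(z_2z_3^*)+z_2\Im(z_3z_1^*)+z_3\Im(z_1z_2^*)=0 .$$
Since $z_1=y_1$, $z=y+O(\lambda\|y\|)$ and $q>1$, it follows that
$$|y_1|/\|y\|=O(\sqrt E/\lambda)=O(\lambda^{q/2})=o(\sqrt\lambda). \tag{14}$$

*4) The barrier.* Let $d_\pm=d(a_\pm,c_1)$, and let $\Sigma_\pm$ be the sum of $d(a_\pm,\cdot)^{-q}$ over all columns other than $c_1$. These sums are bounded. By (14),
$$d(a_\pm,y)=1-\sigma(1-\theta)+o(\lambda).$$
The active columns move by at most $\sqrt E=o(\lambda^{3/2})$ in the metric $\sqrt d$. Writing $\Sigma_\pm^0$ for the values at $\hat A_0$, we get
$$\Sigma_\pm=\Sigma_\pm^0-q\sigma\theta+o(\lambda),\qquad d_\pm=\sigma+o(\lambda^2).$$

Now $J_\pm=d_\pm-\psi(d_\pm,\Sigma_\pm)$, where $\psi(u,\Sigma)=u-u(1+\Sigma u^q)^{-1/q}$. In the relevant range, $\partial_u\psi=O(\lambda^q)$ and $\partial_\Sigma\psi=(1+o(1))\sigma^{q+1}/q$. Hence
$$\psi(d_\pm,\Sigma_\pm)=\psi(\sigma,\Sigma_\pm^0)-\sigma^{q+2}\theta+o(\lambda^{q+2}).$$
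By (6) with $\rho=1-2\sigma$, we have $d_++d_-\ge2\sigma+d(c_1,e_1)$ for small $\lambda$.

Each remaining source $Tf_n$ stays a fixed positive distance from all columns other than $c_n$. Its contribution is therefore $d(c_n,Tf_n)-O(E^{q+1})$. Summing,
$$J([C,y])-J(\hat A_0)\ge E+2\sigma^{q+2}\theta-o(\lambda^{q+2}).$$
On $\partial K$, either $E=\lambda^{q+2}$ or $\theta=\theta_0$. For small $\lambda$, the right side is then at least a positive constant times $\lambda^{q+2}$. Moreover, $J_\pm=(1+o(1))\sigma$ on $K$, so $\inf_KJ>0$. Thus $K$ is a valley.

*5) Compactness.* By (13) and the choice of $\theta_0$, the quantity $\|y\|^2$ lies between two positive constant multiples of $\lambda$. If $N\le M^2-2$, the matrices $P(Tf_n)$ are linearly independent, uniformly for small $\lambda$. Then (7) gives $t_n=O(\lambda)$. All column norms are bounded below on $K$, so $K$ is a trap. ∎
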